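\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the best point of the reflection triangle:\\ acceleration without memory or tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The circumcentered--reflection method (CRM) replaces $x$ by the circumcenter of the triangle $x,R_Ux,R_VR_Ux$. For subspaces $U,V$, no point in the plane of this triangle is closer to the solution. We ask which point is best in the long run, when the choice may depend only on the shape of the current triangle. Among continuous triangle centers, started in $V$, the circumcenter remains optimal, and every center has worst-case rate at least $1-O(\theta_F^2)$, where $\theta_F$ is the Friedrichs angle. The obstruction is symmetry. We give an explicit asymmetric point, determined by the foot of one altitude, whose iteration converges from every start at rate $1-2\theta_F+O(\theta_F^{4/3})$. To first order this is the rate of optimally tuned generalized alternating projections, and the constant $2$ is best possible in a dimension-free bound. The iteration uses no angle, counter, restart, or earlier iterate. The proof needs only convexity. For any two intersecting closed convex sets, a simpler member of the same family is Fej\'er monotone and has residual of the optimal order $O(1/k)$. The same map has rate $1-\Omega(1/\kappa)$ under a linear error bound with constant $\kappa$, and it doubles the exponent known for alternating projections under a H\"older error bound.
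\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question and the known rates}

Let $U,V\subseteq\RR^n$ be closed convex sets with $U\cap V\ne\emptyset$. Write $P_U,P_V$ for the projections, $R_U=2P_U-\Id$ and $R_V=2P_V-\Id$ for the reflections, and $\bar x\coloneqq P_{U\cap V}(x)$. Each $x$ has a \emph{reflection triangle}, with vertices
\[
   x,\qquad y\coloneqq R_Ux,\qquad z\coloneqq R_VR_Ux .
\]
The Douglas--Rachford method (DRM) moves to the midpoint $T_{\mathrm{DR}}(x)=(x+z)/2$. The circumcentered--reflection method of \citet{BBS2018} moves to the circumcenter $C_T(x)$.

Suppose that $U,V$ are subspaces, with Friedrichs angle $\theta_F$ and largest principal angle $\theta_p$. Then DRM has rate $\cos\theta_F$ \citep{BCNPW2014}, and alternating projections have rate $\cos^2\theta_F$ \citep{KW1988}. \citet{BC2026} proved that the sharp rate of CRM started in $V$ is
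\[
   \rho_V=\frac{\sin^2\theta_p-\sin^2\theta_F}{\sin^2\theta_p+\sin^2\theta_F}.
\]
For fixed $\theta_p$, all three rates are $1-\Theta(\theta_F^2)$ as $\theta_F\to0$. The much better rate
\begin{equation}\label{eq:tuned}
   \frac{1-\sin\theta_F}{1+\sin\theta_F}=1-2\theta_F+O(\theta_F^2)
\end{equation}
is achieved by generalized alternating projections (GAP) \citep{FG2017} and by averaged alternating modified reflections (AAMR) \citep{AC2019}, provided that $\theta_F$ is known. Conjugate gradients \citep{HS1952} achieve it by storing a search direction.

The circumcenter is the point of $\aff\{x,y,z\}$ nearest to $\bar x$, so no other point of that plane does better in one step \citep[Section~5.2]{BC2026}. We ask about many steps. Call a \emph{triangle rule} any assignment of an affine combination of $x,y,z$ whose weights depend only on the ratios of the three side lengths. Such a rule knows nothing else about the sets and remembers nothing.

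\begin{quote}
\emph{Is the circumcenter the best triangle rule in the long run? If not, how fast can a triangle rule be?}
\end{quote}

\subsection{Main results: from the circumcenter to an altitude}

Our rule reads one number from the triangle:
\begin{equation}\label{eq:t}
   t=t(x)\coloneqq\max\Bigl\{0,\ \frac{\scal{y-z}{x-z}}{\norm{x-z}^2}\Bigr\},
   \qquad t\coloneqq0\ \text{ if }x=z.
\end{equation}
When $t>0$, the altitude from $y$ meets the line through $z$ and $x$ at $z+t(x-z)$. For $\nu\in(0,1]$ define the \emph{altitude rule}
\begin{equation}\label{eq:F}
   F_\nu(x)\coloneqq x+\frac{\lambda}{2}(z-x)+\frac{\beta}{2}(y-z),
   \qquad
   \lambda\coloneqq2-\nu,\quad
   c\coloneqq\frac{2-\nu}{1+\nu},\quad
   \beta\coloneqq\frac{c}{c+t}.
\end{equation}
The point $F_\nu(x)$ lies in the triangle, and it costs two reflections and two inner products. The number $\nu$ need not be matched to the sets. The simplest choice, $\nu=1$, gives a point on a midline:
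\begin{equation}\label{eq:F1}
   F_1(x)=\frac{P_Ux+2t\,T_{\mathrm{DR}}(x)}{1+2t}.
\end{equation}
We can also let the triangle choose $\nu$:
\[
   F_\star(x)\coloneqq F_{\nu(x)}(x),\qquad \nu(x)\coloneqq(1+t(x))^{-1/3}.
\]

\begin{theorem}[Accelerated rate on subspaces]\label{thm:main}
Let $U,V$ be subspaces, let $\sigma\coloneqq\sin\theta_F$, and let $x_0\in\RR^n$.
\begin{enumerate}[label={\rm(\alph*)}]
\item For fixed $\nu\in(0,1]$, the iterates $x_{k+1}=F_\nu(x_k)$ satisfy
\[
   \norm{x_k-\bar x_0}\le\frac1\sigma\Bigl(\frac2\sigma\Bigr)^{1/(2\nu)}\rho_\nu^{\,k}\,\norm{x_0-\bar x_0},
   \qquad
   \rho_\nu\coloneqq\Bigl(1+\frac{2c\sigma}{1+(1+12\nu^{-2})\sigma}\Bigr)^{-1/2}.
\]
Thus $\rho_\nu=1-c\,\theta_F+O_\nu(\theta_F^2)$. If $x_0\in U+V$, the error is also at least halved in every block of $\lceil98/(\nu^3\sigma)\rceil$ steps.
\item The iterates $x_{k+1}=F_\star(x_k)$ satisfy
\[
   \norm{x_k-\bar x_0}\le\frac1\sigma\exp\bigl(\tfrac32\sigma^{-1/3}\bigr)\,\rho_\star^{\,k}\,\norm{x_0-\bar x_0},
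\]
where $\rho_\star<1$ depends only on $\theta_F$, and $\rho_\star=1-2\theta_F+O(\theta_F^{4/3})$.
\end{enumerate}
\end{theorem}

The mechanism does not depend on linearity. For convex sets we measure progress by the residual
\[
   r(x)\coloneqq\tfrac12\norm{x-z}=\norm{P_Ux-P_VR_Ux},
\]
which is the distance between a computed point of $U$ and a computed point of $V$.

\begin{theorem}[Accelerated rates on convex sets]\label{thm:convex}
Let $U,V$ be closed and convex with $U\cap V\neq\emptyset$. Fix $\nu\in(0,1]$ and $x_0\in\RR^n$, and put $x_{k+1}=F_\nu(x_k)$ and $R\coloneqq\norm{x_0-\bar x_0}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The sequence $(x_k)$ is Fej\'er monotone with respect to $U\cap V$. It converges to a point $x_\infty$ with $P_Ux_\infty\in U\cap V$, and
\[
   r(x_k)\le\frac{49\,R}{\nu^3\,k}\qquad(k\ge1).
\]
\end{enumerate}
Suppose further that, for some $\kappa>0$ and $\gamma\in(0,1]$,
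\begin{equation}\label{eq:EB}
   \dist(p,U\cap V)\le\kappa\,\dist(p,V)^\gamma
   \qquad(p\in U,\ \norm{p-\bar x_0}\le R).
\end{equation}
\begin{enumerate}[label={\rm(\alph*)},start=2]
\item If $\gamma=1$, then $x_\infty\in U\cap V$ and $\norm{x_k-x_\infty}=O(\rho^k)$ with $\rho=\bigl(1+c/(\kappa+6\nu^{-2})\bigr)^{-1/2}$.
\item If $\gamma<1$, then $r(x_k)=O(k^{-1/(1-\gamma)})$ and $\dist(P_Ux_k,U\cap V)=O(k^{-\gamma/(1-\gamma)})$.
\end{enumerate}
\end{theorem}

Both theorems come from one observation: $t$ acts as a clock. Each step advances it by a definite amount, unless the residual drops in compensation (Proposition~\ref{prop:clock}). The geometry of the sets bounds $t$ from above (Lemmas~\ref{lem:t-convex} and~\ref{lem:t-subspace}), so the residual has to drop.

\subsection{Relation to prior work}

The closest work is \citet{BC2026}. That paper studies constant affine combinations of $x,y,z$ and finds that they can beat $\rho_V$ when tuned to the angles. It ends by suggesting locally chosen coefficients, without proposing a rule or a rate. Theorem~\ref{thm:main} supplies both. It is consistent with the one-step optimality results proved there, because our orbits leave $V$ and gain only over many steps. Our bounds improve on $\rho_V$ for each fixed $\theta_p$ once $\theta_F$ is small. They do not do so when $\theta_p$ is close to $\theta_F$.

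With constant weights, \eqref{eq:F1} is the relaxed averaged alternating reflections operator of \citet{Luke2005}. The idea of reading a relaxation parameter from a triangle of iterates appears in \citet[Section~5]{FG2017}. They estimate $\theta_F$ by an angle and carry the estimate to the next GAP step. They prove that it is an overestimate, and they report the rate~\eqref{eq:tuned} experimentally.

The orders in Theorem~\ref{thm:convex} are familiar for methods with additional state. Anchored and inertial iterations have fixed-point residual $O(1/k)$ \citep{Lieder2021,Kim2021}, and restarting them exploits growth conditions \citep{PR2022}. These methods use a counter and stored vectors. Momentum tuned from past gradients or residuals is studied by \citet{CLW2025} and \citet{HPXZ2026}. Our weight $\beta$ plays the part of the vanishing friction of \citet{SBC2016}, produced by feedback in the spirit of \citet{ABC2023}.

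For the classical memoryless methods, the general guarantees are slower. Under a linear error bound, alternating projections and CRM have rate $1-\Omega(\kappa^{-2})$; see \citet{ABBIS2021}, where one set is affine. Under a H\"older bound, the estimate for alternating projections is $O(k^{-\gamma/(2(1-\gamma))})$ \citep{BLY2014}. We know of no earlier proof that a single map of the current point, built from two reflections and no constant of the problem, achieves the accelerated orders.

\subsection{Complementary results}

Two lower bounds complete the answer. The first concerns triangle centers in the sense of \citet{Kim1994}, such as the centroid, incenter, and orthocenter. On $V$, no continuous center has a better worst-case rate than the circumcenter, and no center of any kind is accelerated (Theorem~\ref{thm:centers}). The second applies to every way of choosing points in the planes of the successive triangles. It shows that the constant $2$ in Theorem~\ref{thm:main}(b) and the order $1/k$ in Theorem~\ref{thm:convex}(a) are optimal among dimension-free bounds (Proposition~\ref{prop:lower}). Table~\ref{tab:rates} gives an overview.

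\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Method & Rate, to leading order & Needs $\theta_F$ & Extra state\\
\midrule
DRM & $1-\theta_F^2/2$ & no & no\\
Alternating projections & $1-\theta_F^2$ & no & no\\
CRM on $V$ & $1-2\theta_F^2$ & no & no\\
GAP, AAMR & $1-2\theta_F$ & yes & no\\
Conjugate gradients & $1-2\theta_F$ & no & yes\\
\midrule
Any triangle center (Theorem~\ref{thm:centers}) & at least $1-O(\theta_F^2)$ & no & no\\
$F_1$ (Theorem~\ref{thm:main}(a)) & at most $1-\theta_F/2$ & no & no\\
$F_\star$ (Theorem~\ref{thm:main}(b)) & $1-2\theta_F$ & no & no\\
\bottomrule
\end{tabular}
\caption{Dimension-free worst-case rates on two subspaces as $\theta_F\to0$, with $\theta_p$ unrestricted. The last three rows are proved here.}
\label{tab:rates}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} bounds $t$ from above. Section~\ref{sec:clock} proves the one-step inequality and converts it into a potential. Section~\ref{sec:proofs} deduces the two main theorems. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} states what remains open.

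\section{Preliminaries}\label{sec:prelim}

For a point $x$ with reflection triangle $x,y,z$, set
\[
   p\coloneqq P_Ux,\qquad q\coloneqq P_Vy,\qquad
   u\coloneqq x-p,\qquad v\coloneqq y-q,\qquad d\coloneqq u+v=p-q.
\]
The sides of the triangle are $x-y=2u$, $y-z=2v$, and $x-z=2d$. Hence $r=\norm d$ and $tr^2=\max\{0,\scal vd\}$, and
\begin{equation}\label{eq:step}
   F_\nu(x)=x-\lambda d+\beta v=p+(1-\beta)u-(\lambda-\beta)d.
\end{equation}
Put $\eta\coloneqq\nu c$. The constants in~\eqref{eq:F} satisfy
\begin{equation}\label{eq:const}
   0<\beta\le1\le\lambda<2,\qquad c\ge\tfrac12,\qquad
   \eta=\lambda-c\in(0,1],\qquad \frac\lambda\beta=\lambda+(1+\nu)t.
\end{equation}
A subscript $k$ means that a quantity is evaluated at $x_k$.

\begin{lemma}[Fej\'er monotonicity]\label{lem:fejer}
For $w\in U\cap V$,
\begin{equation}\label{eq:fejer}
   \norm{F_\nu(x)-w}^2\le\norm{x-w}^2-\nu\beta\norm u^2,
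\end{equation}
and each of $r$, $\norm v$, $\norm{p-w}$ is at most $\norm{x-w}$. If $r=0$, then $F_\nu(x)=p\in U\cap V$, and the iteration stays there.
\end{lemma}

\begin{proof}
Projections and reflections are nonexpansive and fix $w$. So $p,y,z$ lie within distance $\norm{x-w}$ of $w$. This gives the three bounds, since $r=\norm{x-z}/2$ and $\norm v=\dist(y,V)$. The point $F_\nu(x)$ is the convex combination of $x,y,z$ with weights $\nu/2$, $\beta/2$, $(\lambda-\beta)/2$. Expand its squared distance to $w$ by the variance identity and keep only the negative term $-\frac{\nu\beta}4\norm{x-y}^2$. This gives~\eqref{eq:fejer}. If $r=0$, then $p=q$ and $\beta=1$, and~\eqref{eq:step} applies.
\end{proof}

\begin{lemma}[The altitude on convex sets]\label{lem:t-convex}
We have $\dist(p,V)\le r$ and $tr\le\dist(p,U\cap V)$.
\end{lemma}

\begin{proof}
The first bound holds because $q\in V$. For $w\in U\cap V$, the variational inequalities for the two projections give
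\[
   \scal d{p-w}=\scal u{p-w}+\scal v{q-w}+\scal vd\ge\scal vd .
\]
Hence $tr^2\le r\norm{p-w}$.
\end{proof}

For subspaces we need a bound that is better by a factor of about $2$.

\begin{fact}[{Two subspaces; see \citealp{Halmos1969}}]\label{fact:two}
For subspaces $U,V$, the space $\RR^n$ is the orthogonal sum of $U\cap V$, $U\cap V^\perp$, $U^\perp\cap V$, $U^\perp\cap V^\perp$, and planes invariant under $P_U$ and $P_V$. Each of these planes meets $U$ and $V$ in two lines that form a principal angle $\theta\in[\theta_F,\pi/2)$.
\end{fact}

On such a plane, the self-adjoint operator $A\coloneqq P_U-P_V$ has eigenvalues $\pm\sin\theta$. Thus $\ker A=(U\cap V)\oplus(U+V)^\perp$, and the nonzero eigenvalues of $A$ have modulus in $[\sigma,1]$. Decompose
\[
   x=\bar x+x'+x'',\qquad x'\in(\ker A)^\perp,\quad x''\in(U+V)^\perp.
\]

\begin{lemma}[The altitude on subspaces]\label{lem:t-subspace}
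For subspaces,
\begin{equation}\label{eq:t-sub}
   t\le\frac12+\frac1{2\sigma},\qquad \sigma\norm{x'}\le r\le\norm{x'}.
\end{equation}
A step of $F_\nu$ leaves $\bar x$ unchanged and multiplies $x''$ by $1-\beta$.
\end{lemma}

\begin{proof}
Since $P_Uy=P_Ux$, we have $d=Ay$. Also $\norm u=\dist(y,U)$ and $\norm v=\dist(y,V)$. Therefore
\[
   2\scal vd-\norm d^2=\norm v^2-\norm u^2=\scal y{Ay}\le\sigma^{-1}\norm{Ay}^2,
\]
which bounds $t$. Both reflections preserve the three summands, so $r=\norm{AR_Ux'}$ lies between $\sigma\norm{x'}$ and $\norm{x'}$. Finally, both reflections equal $\Id$ on $U\cap V$ and $-\Id$ on $(U+V)^\perp$. Inserting this in~\eqref{eq:F} gives the last claim.
\end{proof}

\begin{remark}[Where the square root comes from]
On $V$, the step length of CRM is $\scal x{Mx}/\norm{Mx}^2$, where $M=(\Id-P_VP_U)|_V=A^2|_V$ \citep[Theorem~3.2]{BC2026}. When $t>0$, the number $2t-1=\scal y{Ay}/\norm{Ay}^2$ is the same kind of quotient for $A$ itself. The first quotient can be as large as $\sigma^{-2}$, the second only as large as $\sigma^{-1}$.
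\end{remark}

\section{From the altitude to a potential}\label{sec:clock}

\subsection{The foot of the altitude is a clock}

The next proposition concerns a single step. It therefore applies to $F_\star$ as well, with the value of $\nu$ used in that step.

\begin{proposition}[One-step inequality]\label{prop:clock}
Let $U,V$ be closed and convex, let $r(x)>0$, and let $x_+=F_\nu(x)$. Mark quantities at $x_+$ with a subscript $+$. Then $\delta\coloneqq1-r_+^2/r^2\ge0$. If $r_+>0$, then
\begin{equation}\label{eq:clock}
   t_+\ \ge\ t+\eta-\delta\Bigl(\nu t+\frac6\nu\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Scale the sets and the point so that $\norm d=1$. Put
\[
   e\coloneqq p_+-p,\qquad f\coloneqq d_+-d,\qquad \omega\coloneqq-\scal de .
\]
Then $q_+-q=e-f$. The sets enter only through the four projection inequalities
\begin{equation}\label{eq:four}
   \scal ue\le0\le\scal{u_+}e,\qquad \scal v{e-f}\le0\le\scal{v_+}{e-f}.
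\end{equation}
By~\eqref{eq:step} and $v_+=d_+-u_+$,
\begin{equation}\label{eq:uv}
   u_+=(1-\beta)u-(\lambda-\beta)d-e,\qquad
   v_+=d_++(\lambda-1)d+(1-\beta)v+e.
\end{equation}

\emph{Step 1: the motion of $p$.}
Take the inner product of the first identity in~\eqref{eq:uv} with $e$. By~\eqref{eq:four}, $\norm e^2\le(\lambda-\beta)\omega$. This forces $\omega\ge0$, also when $\lambda=\beta$, because then $e=0$. Since $\omega\le\norm e$, we obtain
\begin{equation}\label{eq:e}
   \norm e^2\le\lambda\omega,\qquad 0\le\omega\le\norm e\le\lambda.
\end{equation}

\emph{Step 2: the decrease of the residual.}
By~\eqref{eq:four},
\begin{equation}\label{eq:S}
   S\coloneqq-\scal ue-\scal v{e-f}=\omega+\scal vf\ge0 .
\end{equation}
We have $(u_+-u)+(v_+-v)=f$ and $v_+-v=f+\lambda d-\beta v+e$. So the other two inequalities in~\eqref{eq:four} give
\[
   S\le\scal{u_+-u}e+\scal{v_+-v}{e-f}
    =-\norm f^2-\lambda\scal df+\beta(S-\omega).
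\]
As $\beta\le1$, it follows that $\norm f^2+\beta\omega\le-\lambda\scal df$. Substituting $-2\scal df=\delta+\norm f^2$ and $2-\lambda=\nu$ yields
\begin{equation}\label{eq:delta}
   \nu\norm f^2+2\beta\omega\le\lambda\delta .
\end{equation}
In particular $\delta\ge0$, and
\begin{equation}\label{eq:df}
   -\scal df\le\frac\delta2\Bigl(1+\frac\lambda\nu\Bigr)=\frac\delta\nu .
\end{equation}

\emph{Step 3: the new altitude.}
If $\scal vd\le0$, then $\beta=1$. So in all cases $(1-\beta)\scal vd=(1-\beta)t\ge t-c$. By~\eqref{eq:S}, also $(1-\beta)\scal vf\ge-\omega$. Taking the inner product of the second identity in~\eqref{eq:uv} with $d_+=d+f$, we find
\begin{equation}\label{eq:new}
   \scal{v_+}{d_+}\ge t+\eta-E,\qquad
   E\coloneqq\delta-(\lambda-1)\scal df+\omega-\scal e{d_+}.
\end{equation}
We bound $E$ in two ways. From $\norm{d_+}\le1$, $\norm f\le2$, and~\eqref{eq:e},
\begin{equation}\label{eq:crude}
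   E\le1+2(\lambda-1)+2\lambda=4\lambda-1.
\end{equation}
For the second bound, \eqref{eq:df} and $\lambda-1=1-\nu$ show that the first two terms of $E$ sum to at most $\delta/\nu$. By Young's inequality, \eqref{eq:e}, and~\eqref{eq:delta}, the last two terms sum to
\[
   2\omega-\scal ef
   \le2\omega+\frac\nu\beta\norm f^2+\frac{\beta}{4\nu}\norm e^2
   \le\frac\lambda\beta\,\delta+\frac{\lambda^2}{8\nu}\,\delta .
\]
With~\eqref{eq:const}, this gives
\begin{equation}\label{eq:fine}
   E\le\Bigl((1+\nu)t+\lambda+\frac3{2\nu}\Bigr)\delta .
\end{equation}

\emph{Step 4: conclusion.}
Let $r_+>0$. Since $t_+=\max\{0,\scal{v_+}{d_+}\}/(1-\delta)$ and $1/(1-\delta)\ge1+\delta$,
\[
   t_+\ge(1+\delta)(t+\eta-E)\ge t+\eta+\delta t-E-\delta E .
\]
Apply~\eqref{eq:fine} to the term $E$ and~\eqref{eq:crude} to the term $\delta E$. The result is
\[
   t_+\ge t+\eta-\delta\Bigl(\nu t+9-5\nu+\frac3{2\nu}\Bigr).
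\]
Finally, $\nu(9-5\nu)\le81/20<9/2$, which gives~\eqref{eq:clock}.
\end{proof}

While the residual stays constant, \eqref{eq:clock} makes $t$ grow at least linearly along an orbit of $F_\nu$. The weight $\beta=c/(c+t)$ is then $O(1/k)$, as in an accelerated gradient method, although $k$ is never recorded.

\subsection{The potential and its consequences}

\begin{corollary}[Potential]\label{cor:potential}
In Proposition~\ref{prop:clock}, let $r_+>0$. Let $\psi\colon[0,\infty)\to(0,\infty)$ be nondecreasing and $1$-Lipschitz, with $\psi(t)\ge\nu t+6/\nu$ at the current values of $t$ and $\nu$. Put $g(s)\coloneqq\int_0^s d\xi/\psi(\xi)$. Then
\begin{equation}\label{eq:potential}
   g(t_+)-\log r_+^2\ \ge\ g(t+\eta)-\log r^2 .
\end{equation}
In particular, with $h\coloneqq6/\nu^2$,
\begin{equation}\label{eq:power}
   \frac{t_++h}{r_+^{2\nu}}\ \ge\ \frac{t+h+\eta}{r^{2\nu}} .
\end{equation}
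\end{corollary}

\begin{proof}
Let $\hat t=t+\eta$. If $t_+\ge\hat t$, then~\eqref{eq:potential} follows from $r_+\le r$. Otherwise $0<\hat t-t_+\le\delta\psi(\hat t)$ by~\eqref{eq:clock}, and the Lipschitz condition gives
\[
   g(\hat t)-g(t_+)\le\int_0^{\delta\psi(\hat t)}\frac{d\xi}{\psi(\hat t)-\xi}
   =-\log(1-\delta)=\log r^2-\log r_+^2 .
\]
For~\eqref{eq:power}, take $\psi(s)=\nu(s+h)$.
\end{proof}

Any upper bound on $t$ now produces a rate.

\begin{lemma}[From bounds on $t$ to rates]\label{lem:rates}
Fix $\nu\in(0,1]$, and let $x_{j+1}=F_\nu(x_j)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Suppose that $t_j\le\bar t$ for all $j$, and put $\rho\coloneqq(1+c/(\bar t+h))^{-1/2}$. Then
\[
   r_k\le(1+\bar t/h)^{1/(2\nu)}\rho^kr_0,\qquad 1-\beta_k\le\rho^2 .
\]
\item Suppose that $t_j+h\le Lr_j^{-\alpha}$ whenever $r_j>0$, where $L,\alpha>0$. Then
\[
   r_k^\alpha\le\frac{7L\,(1+2\nu/\alpha)}{6\eta\,k}\qquad(k\ge1).
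\]
\end{enumerate}
\end{lemma}

\begin{proof}
In bounding $r_k$ we may assume $r_k>0$. Then $r_j>0$ for $j\le k$, by Lemma~\ref{lem:fejer}. Write $\tau_j=t_j+h$. By~\eqref{eq:power}, step $j$ multiplies $\tau_j/r_j^{2\nu}$ by at least $1+\eta/\tau_j$.

(a) We have $h\le\tau_j\le\bar t+h$, and Bernoulli's inequality gives
\[
   1+\frac{\eta}{\tau_j}\ge1+\frac{\nu c}{\bar t+h}\ge\rho^{-2\nu}.
\]
Multiplying over $j<k$ bounds $r_k$. Also $1-\beta_k=t_k/(t_k+c)\le\rho^2$.

(b) Put $m=1+2\nu/\alpha$, $\ell_j=Lr_j^{-\alpha}$, and $Z_j=(\tau_j\ell_j^{m-1})^{1/m}$. Then $\tau_j\le Z_j\le\ell_j$, and $Z_j^m$ is a constant multiple of $\tau_j/r_j^{2\nu}$. Using $\tau_j\ge6$ and $\eta\le1$, we get
\[
   Z_{j+1}\ge Z_j\Bigl(1+\frac\eta{\tau_j}\Bigr)^{1/m}
   \ge Z_j\Bigl(1+\frac{\eta}{m(\tau_j+\eta)}\Bigr)\ge Z_j+\frac{6\eta}{7m}.
\]
Hence $\ell_k\ge Z_k\ge6\eta k/(7m)$.
\end{proof}

\section{The accelerated rates}\label{sec:proofs}

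\subsection{Convex sets}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:convex}}]
We may assume $R>0$. Lemma~\ref{lem:fejer} gives Fej\'er monotonicity, and it bounds $r_k$, $\norm{v_k}$, and $\norm{p_k-\bar x_0}$ by $R$.

(a) Lemma~\ref{lem:t-convex} gives $t_kr_k\le R$. So Lemma~\ref{lem:rates}(b) applies with $\alpha=1$ and $L=(h+1)R\le7R/\nu^2$. Since $1+2\nu\le3$ and $\eta\ge\nu/2$, we obtain $r_k\le49R/(\nu^3k)$.

To prove convergence, suppose first that $\sum_k\beta_k=\infty$. By~\eqref{eq:fejer}, $u_k\to0$ along a subsequence. As $d_k\to0$, the bounded sequence $(x_k)$ has a cluster point in $U\cap V$, and by Fej\'er monotonicity it converges to that point. Suppose next that $\sum_k\beta_k<\infty$. We have
\[
   r_k=\beta_k(r_k+t_kr_k/c)\le3R\beta_k,
\]
so $\norm{x_{k+1}-x_k}\le7R\beta_k$ by~\eqref{eq:step}, and again $(x_k)$ converges. In both cases $r(x_\infty)=0$ by continuity, whence $P_Ux_\infty\in U\cap V$.

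For the remaining parts, Lemma~\ref{lem:t-convex} and~\eqref{eq:EB} give $t_kr_k\le\kappa r_k^\gamma$.

(b) Here $t_k\le\kappa$. Lemma~\ref{lem:rates}(a) gives $r_k=O(\rho^k)$ and $1-\beta_k\le\rho^2$. By~\eqref{eq:step},
\[
   \norm{u_{k+1}}=\dist(x_{k+1},U)\le\norm{x_{k+1}-p_k}\le\rho^2\norm{u_k}+2r_k,
\]
so $\norm{u_k}=O(\rho^k)$. Thus $x_\infty=P_Ux_\infty\in U\cap V$. Moreover $\norm{x_{k+1}-x_k}\le\norm{u_k}+2r_k=O(\rho^k)$, and summing the tail proves the claim.

(c) Lemma~\ref{lem:rates}(b), with $\alpha=1-\gamma$ and $L=\kappa+hR^{1-\gamma}$, bounds $r_k$. The second estimate follows from $\dist(p_k,U\cap V)\le\kappa r_k^\gamma$.
\end{proof}

\subsection{Subspaces}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Put $\bar t=\frac12+\frac1{2\sigma}\le\frac1\sigma$. By Lemma~\ref{lem:t-subspace}, $t_k\le\bar t$ and $x_k-\bar x_0=x_k'+x_k''$. The two summands are orthogonal, so we may estimate them separately.

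(a) In Lemma~\ref{lem:rates}(a) we have $\rho=\rho_\nu$ and $1+\bar t/h\le2/\sigma$. Together with Lemma~\ref{lem:t-subspace}, this gives
\[
   \norm{x_k'}\le\sigma^{-1}(2/\sigma)^{1/(2\nu)}\rho_\nu^{\,k}\norm{x_0'},\qquad
   \norm{x_k''}\le\rho_\nu^{\,2k}\norm{x_0''},
\]
and the first claim follows. If $x_0\in U+V$, then $x_j''=0$ for all $j$. Since the iteration has no memory, Theorem~\ref{thm:convex}(a) applies with any $x_j$ as starting point. Hence
\[
   \norm{x_{j+k}-\bar x_0}\le\frac{r_{j+k}}\sigma\le\frac{49}{\nu^3\sigma k}\norm{x_j-\bar x_0},
\]
which proves the second claim.

(b) Take $\psi(s)=(s+8)^{2/3}+6(s+8)^{1/3}$. Then $0<\psi'\le\frac13+\frac12$, and $\psi(t)\ge\nu t+6/\nu$ for $\nu=(1+t)^{-1/3}$. So~\eqref{eq:potential} holds at every step with the same function $g$, and $0\le g(t_k)\le3\bar t^{1/3}\le3\sigma^{-1/3}$.

The values of $\nu$ along the orbit lie in $[\bar\nu,1]$, where $\bar\nu=(1+\bar t)^{-1/3}$. The function $\eta(\nu)=3-\nu-3/(1+\nu)$ is concave, and $\eta(1)=\frac12$. Therefore
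\[
   g(t_k+\eta_k)-g(t_k)\ge\frac{\eta_k}{\psi(\bar t+1)}
   \ge\varepsilon\coloneqq\frac{\min\{\eta(\bar\nu),1/2\}}{\psi(\bar t+1)}>0 .
\]
Put $\rho_\star=e^{-\varepsilon/2}$. Summing~\eqref{eq:potential} gives
\[
   r_k\le\exp\bigl(\tfrac32\sigma^{-1/3}\bigr)\rho_\star^{\,k}\,r_0,
\]
which is also true if $r_k=0$. By~\eqref{eq:t-sub}, this bounds $x_k'$ as required. For $x_k''$, note that
\[
   \beta_k=\frac{\eta_k}{\nu_kt_k+\eta_k}\ge\frac{\eta_k}{\psi(\bar t+1)}\ge\varepsilon,
\]
so $1-\beta_k\le\rho_\star$.

As $\sigma\to0$, we have $\eta(\bar\nu)=2\bar t^{-1/3}(1+O(\bar t^{-1/3}))$ and $\psi(\bar t+1)=\bar t^{2/3}(1+O(\bar t^{-1/3}))$. Hence $\varepsilon=4\sigma+O(\sigma^{4/3})$ and $\rho_\star=1-2\theta_F+O(\theta_F^{4/3})$.
\end{proof}

\section{The limits of triangle rules}\label{sec:lower}

In this section $U,V$ are subspaces and $M=(\Id-P_VP_U)|_V$. By Fact~\ref{fact:two}, $M$ is self-adjoint with kernel $U\cap V$. Its eigenvalues are the squared sines of the principal angles, and the extreme nonzero ones are $a\coloneqq\sin^2\theta_F$ and $b\coloneqq\sin^2\theta_p$. Any finite list of numbers in $(0,1]$ occurs as the spectrum of $M$: take an orthogonal sum of pairs of lines in $\RR^2$.

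\subsection{No triangle center is accelerated}

Call a triangle rule \emph{symmetric} if, on noncollinear triples, exchanging $y$ and $z$ does not change the selected point. Every triangle center is symmetric. Call the rule \emph{continuous} if its weights are continuous on noncollinear triples.

\begin{theorem}[The circumcenter is the best center]\label{thm:centers}
Consider the iteration of a symmetric triangle rule.
\begin{enumerate}[label={\rm(\alph*)}]
\item Suppose that the rule is continuous. For every pair $U,V$ with $\theta_F<\theta_p<\pi/2$, there is $x_0\in V\setminus U$ such that
\[
   \norm{x_k-\bar x_0}\ge\rho_V^{\,k}\norm{x_0-\bar x_0}\qquad(k\ge0).
\]
\item Without any continuity assumption, there is $C>0$, depending only on the rule, with the following property. For every sufficiently small $\theta>0$, there are $U,V\subset\RR^4$ with $\theta_F=\theta$ and $x_0\in V\setminus U$ such that
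\[
   \norm{x_k-\bar x_0}\ge(1-C\sin^2\theta)^k\norm{x_0-\bar x_0}\qquad(k\ge0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\in V\setminus U$. Since $R_V$ fixes $x$ and exchanges $y$ and $z$, the triangle is isosceles with apex $x$. The midpoint of its base is $P_Vy=x-2Mx$, and $\norm{x-y}^2=4\scal x{Mx}$. Its shape is therefore determined by
\[
   \mu(x)\coloneqq\scal x{Mx}/\norm{Mx}^2,
\]
the squared ratio of leg to height. The triangle is noncollinear when $\mu(x)>1$. Exchanging $y$ and $z$ preserves the list of side lengths, so a symmetric rule gives these two vertices equal weights. The step is thus
\begin{equation}\label{eq:G}
   x\mapsto x-G(\mu(x))\,Mx
\end{equation}
for a function $G\colon(1,\infty)\to\RR$ that depends only on the rule. It is continuous if the rule is.

Let $a<b<1$, and let $f_a,f_b$ be unit eigenvectors of $M$ for $a,b$. On their span $\bar x=0$, and
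\[
   \mu(\xi_1f_a+\xi_2f_b)=\frac{a\xi_1^2+b\xi_2^2}{a^2\xi_1^2+b^2\xi_2^2}
\]
takes every value in $[1/b,1/a]$. Put $\mu^\star=2/(a+b)$, so that $1-\mu^\star a=\rho_V$ and $1-\mu^\star b=-\rho_V$. There are three kinds of orbits on which the shape never changes.
\begin{enumerate}[label=(\roman*)]
\item From $f_a$, each step multiplies the iterate by $1-aG(1/a)$.
\item From $f_b$, each step multiplies the iterate by $1-bG(1/b)$.
\item If $G(\mu_0)=\mu^\star$ for some $\mu_0\in[1/b,1/a]$, start in the span at a point with $\mu(x_0)=\mu_0$. Each step multiplies the two coordinates by $\rho_V$ and $-\rho_V$. This preserves $\mu$ and multiplies the norm by $\rho_V$.
\end{enumerate}

(a) If $G(1/a)\le\mu^\star$, use (i). If $G(1/b)\ge\mu^\star$, use (ii). Otherwise the intermediate value theorem provides the $\mu_0$ needed in (iii).

(b) Let $a=\sin^2\theta$. Suppose first that $2<G(\mu_0)<2\mu_0$ for some $\mu_0>1$. For small $a$, the number $b=2/G(\mu_0)-a$ satisfies $a<1/\mu_0<b<1$. For the pair with spectrum $\{a,b\}$ we have $\mu^\star=G(\mu_0)$, and (iii) gives the factor $1-G(\mu_0)a$.

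If there is no such $\mu_0$, then $G(1/a)\le2$ or $G(1/a)\ge2/a$. In either case, for any $b\in(a,1)$, the factor in (i) has modulus at least $1-2a$.
\end{proof}

Orbit (iii) is the analogue, for a general step rule, of the two-step zigzag of steepest descent \citep{Akaike1959}. Taking $\sin^2\theta=1/(2Ck)$ in part (b) and using~\eqref{eq:t-sub} gives $r_k\ge\norm{x_0-\bar x_0}/\sqrt{8Ck}$ for large $k$. So no symmetric rule satisfies a bound like the one in Theorem~\ref{thm:convex}(a).

\subsection{The constant 2 and the order \texorpdfstring{$1/k$}{1/k} are optimal}

The following is the classical Chebyshev lower bound \citep[see][]{Nem1992}, adapted to reflection triangles.

\begin{proposition}[Lower bound for arbitrary choices]\label{prop:lower}
Let $\sigma\in(0,1)$ and $k\ge1$. There are subspaces with $U\oplus V=\RR^{2k+2}$ and $\sin\theta_F=\sigma$, and a unit vector $x_0\in V$, such that every sequence with $x_{j+1}\in\aff\{x_j,R_Ux_j,R_VR_Ux_j\}$ satisfies
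\[
   \norm{x_k-\bar x_0}=\norm{x_k}\ge\Bigl(\frac{1-\sigma}{1+\sigma}\Bigr)^k .
\]
For $\sigma=1/(2k+1)$, it also satisfies $r(x_k)\ge1/(3(2k+1))$.
\end{proposition}

\begin{proof}
Let $N=P_{V^\perp}P_U|_V$. For $w\in V$ we have $P_Uw=(\Id-M)w+Nw$, and consequently
\[
   R_Uw=(\Id-2M)w+2Nw,\qquad R_UNw=2M(\Id-M)w+N(2M-\Id)w .
\]
Also $R_Vw=w$ and $R_VNw=-Nw$. By induction, $x_j=\pi_j(M)x_0+N\chi_j(M)x_0$ for polynomials with $\deg\pi_j\le j$, $\deg\chi_j\le j-1$, and $\pi_j(0)=1$. The two terms are orthogonal, so $\norm{x_k}\ge\norm{\pi_k(M)x_0}$.

Let $a=\sigma^2$ and $Q(\xi)=T_k\bigl((1+a-2\xi)/(1-a)\bigr)$, where $T_k$ is the Chebyshev polynomial. Let $a=\xi_0<\dots<\xi_k=1$ be the points with $Q(\xi_i)=(-1)^i$, and let $L_i$ be the corresponding Lagrange polynomials. The sign of $L_i(0)$ is $(-1)^i$, so
\[
   \sum_i|L_i(0)|=Q(0)\le\Bigl(\frac{1+\sigma}{1-\sigma}\Bigr)^k.
\]
Choose $U,V$ so that $M$ has eigenvalues $\xi_i$, and give $x_0$ the squared coordinates $|L_i(0)|/Q(0)$ in an orthonormal eigenbasis. By the Cauchy--Schwarz inequality,
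\[
   1=\pi_k(0)=\sum_iL_i(0)\pi_k(\xi_i)\le Q(0)\,\norm{\pi_k(M)x_0}.
\]
This proves the first bound. The second follows from $r(x_k)\ge\sigma\norm{x_k}$ and $(k/(k+1))^k>1/3$.
\end{proof}

Letting $k\to\infty$, we see that a bound $\norm{x_k-\bar x_0}\le C(\theta_F)\rho(\theta_F)^k\norm{x_0-\bar x_0}$ can hold in all dimensions only if $\rho(\theta_F)$ is at least the rate~\eqref{eq:tuned}. This is so even if the points are chosen with unlimited memory and full knowledge of the angles.

\section{Concluding remarks and open questions}\label{sec:conclusion}

The circumcenter is the best point of the reflection triangle for one step, and on $V$ it is the best continuous center for many steps. Symmetry keeps an orbit inside $V$, where the triangle can retain its shape forever. The altitude rule lets the triangle stretch, and the stretching replaces the counter and the stored vectors of accelerated methods. To first order in $\theta_F$, the shape of the current triangle is enough to reach the optimal dimension-free rate.

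We have not optimized the constants $6$ and $49$. The prefactor for $F_\star$ is large, so at moderate accuracy the guarantees for fixed $\nu$ are the stronger ones. We make no claim about numerical performance.

Three questions remain. Can a triangle rule attain~\eqref{eq:tuned} exactly, rather than to first order? Can one also exploit a small $\theta_p$ and converge at rate $1-\Omega(\sin\theta_F/\sin\theta_p)$? Is there a similar clock in the simplex of successive reflections through three or more sets?

\end{document}
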